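# When Searching Again Replaces Dimension: Capacity and Momentum in Single-Beam Recollection

Claude

*Autonomous unpublished manuscript*

## Abstract

One search over $n$ embeddings in dimension $d$ can return only $n^{O(d)}$ different sets. RF-Mem's Recollection searches $R$ times, mixing into each query the centroid of the last results and, with weight $\alpha$, the previous query. We determine how many sets single-beam Recollection can return from one corpus, maximized over corpora, fanouts, and output budgets. For $d\ge13$, $R\ge5$, and $n\ge(dR)^2$, the answer is $n^{\Theta(d\min\{\sqrt R,\,d\})}$ when $\alpha=0$ and $n^{\Theta(dR)}$ for every $\alpha\in(0,1)$. The square root comes from a general bound on paths in bounded-width linear branching programs. If auxiliary memories may appear in the corpus and the output, $O(k)$ rounds can select any $k$ of $L$ designated memories in dimension $9$ when $0<\alpha<1$, and in dimension $O(\sqrt k)$ when $\alpha=0$. For $k\le\sqrt L$ and corpus size polynomial in $L$, the latter dimension is optimal, whereas one search needs dimension $\Omega(k)$. For $0<\alpha<1$, a corpus of $O(R)$ memories can also make the optimal routing action switch $2^{\Omega(R)}$ times as the mean score increases. These are worst-case constructions with very small score margins, and we show that such margins are necessary for the capacity they attain.

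## 1 Introduction

A router has to predict what another search will find. The difficulty of that prediction depends on how many different things the search can do. For one search this number is controlled by the embedding dimension. For a feedback loop it is less clear, because each retrieved set moves the next query.

RF-Mem (Zhang et al., 2026) chooses between one-shot Familiarity and a feedback loop called Recollection. Anonymous (2026) shows that initial scores do not determine the better action, and gives a learnable gate on a family where the retrieved sets stay fixed. That work also bounds the regret of threshold gates under an assumed monotone frontier. We ask how far such descriptions can extend: how many retrieval outcomes can one corpus have in a given dimension? The answer depends on the weight $\alpha$ of the previous query, which we call *momentum*. The separations of Anonymous (2026) hold alike for all $\alpha\in[0,1)$, but here $\alpha=0$ and $\alpha>0$ obey different laws. All our RF-Mem results concern a single beam and worst-case corpora.

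**Contributions.** First, we determine the logarithm of the maximum number of outputs up to constants, for $d\ge13$, $R\ge5$, and $n\ge(dR)^2$. With momentum, $R$ rounds multiply the one-shot exponent $d$ by $R$. Without it, they multiply it by $\sqrt R$, and the gain stops at $d$. We also obtain the tight dependence on the margin once it is below an inverse polynomial in $n$.

Second, the same constructions retrieve every $k$-subset of a designated collection, together with auxiliary memories, in constant dimension with momentum and in dimension $O(\sqrt k)$ without it. They use the unmodified centroid update.

Third, with momentum, we give a fixed corpus and a query distribution on which the mean–entropy summary loses nothing, yet every jointly tuned three-threshold gate is exponentially close in $R$ to the best constant action.

## 2 Related Literature

The dimension needed by one search is well understood. For $L\ge3k+1$, the incidence matrix of the $k$-subsets of $L$ items has sign rank $2k+1$ (Alon et al., 1985; 2016). Wang et al. (2026) give corresponding $\Theta(k)$ bounds for common retrieval scores. Weller et al. (2025) prove a packing bound under a margin, and Bangachev et al. (2026) sharpen it and match it at the optimal margin. Auxiliary memories cannot evade these bounds, since the designated items returned by one search are still selected by a score threshold. Multi-vector models gain expressiveness by changing the representation (Jayaram, 2026; Agarwal et al., 2026). We keep one vector per item and iterate centroid feedback, which goes back to Rocchio (1971) and is used in dense retrieval (Li et al., 2023). We know of no earlier tight capacity bound for such a loop.

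Our upper bound uses the classical region count for arrangements (Zaslavsky, 1975). Standard sign-pattern counting (Warren, 1968; Goldberg & Jerrum, 1995) gives the exponent $O(dR)$ when applied round by round. For $\alpha=0$ it gives $O(d^2)$ when applied to all possible tests at once. Theorem 2 improves on both: at $R=d$, for example, the exponent is $\Theta(d^{3/2})$.

The constructions borrow two ideas. Storing digits in a real number and reading them successively is the bit-extraction method (Bartlett et al., 1998). Separating scales so that symmetric interactions perform a directed computation is familiar from Hopfield networks (Orponen, 1996). Our task is to implement both when only the corpus can be designed and every retrieved memory attracts the query.

## 3 RF-Mem and Capacity Setup

We use the Bag conventions of Anonymous (2026, Appendix A.3) with one beam. The corpus is $z_1,\dots,z_n\in\mathbb S^{d-1}$. Fix $\alpha\in[0,1)$, a fanout $F$, a round limit $R$, and a budget $K$ with $RF<K\le n$. Write $\operatorname{norm}(v)=v/\|v\|$ and $N_r=(r+1)F$. Starting from a unit query $x_0=q$, round $r=0,\dots,R-1$ computes

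$$
I_r=\mathrm{Top}_{N_r}(x_r),\qquad g_r=\operatorname{norm}\Big(\sum_{i\in I_r}z_i\Big),\qquad x_{r+1}=\operatorname{norm}\big(\alpha x_r+(1-\alpha)g_r+q\big). \tag{1}
$$

Every search ranks the full corpus by inner product, with ties broken by index. Each new index $i\in I_r$ enters Bag with stored score $\langle x_{r+1},z_i\rangle$. The run stops early if Bag has at least $K$ indices after a round. Its *output* $\mathcal R_{\rm R}(q)$ consists of the $K$ indices with the largest stored scores, or all of Bag if there are fewer. Its *trace* is the sequence of sets $I_r$. Familiarity returns $\mathrm{Top}_K(q)$. We consider only queries whose normalizations are defined.

A run is *$\gamma$-stable* if every update numerator has norm at least one, and every search and the final truncation separate kept from discarded indices by a score gap of at least $\gamma$.

Let $\mathrm{Cap}_\alpha(n,d,R)$ be the maximum, over corpora and admissible $F,K$, of the number of distinct outputs as $q$ varies. Define $\mathrm{Cap}_\alpha(n,d,R;\gamma)$ in the same way, counting only $\gamma$-stable runs. Finally, set

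$$
\varphi=\begin{cases}\min\{\sqrt R,d\},&\alpha=0,\\ R,&0<\alpha<1.\end{cases}
$$

## 4 The Capacity of Recollection

**Theorem 1 (Capacity of single-beam Recollection).** *Let $\alpha\in[0,1)$, $d\ge13$, $R\ge5$, and $n\ge(dR)^2$. Then, with absolute constants,*

$$
\log\mathrm{Cap}_\alpha(n,d,R)=\Theta(d\varphi\log n).
$$

*There is also $C=C(\alpha)$ such that, for $0<\gamma\le n^{-C}$ and with constants depending only on $\alpha$,*

$$
\log\mathrm{Cap}_\alpha(n,d,R;\gamma)=\Theta\big(d\min\{\varphi\log n,\ \log(1/\gamma)\}\big).
$$

A query specified to accuracy $\gamma$ carries about $d\log(1/\gamma)$ bits. One search can express only $O(d\log n)$ of them, however accurate the query is. On a suitable corpus, Recollection expresses a constant fraction of them until it reaches the limit $d\varphi\log n$. Sections 5 and 6 give the two directions.

## 5 What Feedback Cannot Do

When $\alpha=0$, the next search depends on the past only through the last retrieved set. The following model isolates this restriction.

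A *linear branching program* on $\mathbb R^d$ has levels $0,\dots,R$, each with at most $W$ nodes, and one start node. Each nonfinal node makes at most $P\ge1$ tests of the form $\psi(q)\ge0$, where $\psi$ is affine. The node and its vector of test outcomes determine a node of the next level.

**Theorem 2 (Square-root bound for linear branching programs).** *For every integer $\tau\ge0$, the number of paths followed by inputs $q\in\mathbb R^d$ is at most*

$$
\big((P+1)^\tau+1\big)^R\,(2P)^d\,W^{d/(\tau+1)}. \tag{2}
$$

A node can split a cell of inputs into many pieces only if many of its hyperplanes meet inside that cell. There are few nodes, so all such cells meet a small collection of lower-dimensional flats. Induction on dimension limits how many cells those flats can meet. Balancing the first and last factors of (2) produces the square root.

**Proposition 1 (Upper bounds).** *For every corpus and all admissible single-beam parameters:*

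*i) there are at most $n^{O(d\varphi)}$ outputs, and for $\alpha=0$ there are at most $n^{6d\varphi}$ traces;*

*ii) $\gamma$-stable runs have at most $\big(1+\frac{2}{(1-\alpha)\gamma}\big)^d$ outputs.*

The trace bound for $\alpha=0$ does not use the form of the centroid. It holds whenever $x_{r+1}$ is a positive multiple of $Aq+b$, where the matrix $A$ and vector $b$ are arbitrary functions of $r$ and $I_r$. In the range of Theorem 1, plain centroid feedback therefore attains the largest exponent available to any such rule, up to a constant factor.

## 6 Rounds in Place of Dimensions

The matching constructions store $h$ digits from an alphabet of size $L$ in each of $m$ complex coordinates of the query.

**Proposition 2 (Digit extraction by centroid feedback).** *Let $L\ge2$ and $m,h\ge1$ be integers. Suppose that either*

*a) $\alpha=0$, $h$ divides $m$, $d\ge8m+5$, and $R\ge3h^2+1$; or*

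*b) $0<\alpha<1$, $d\ge6m+3$, and $R\ge4h+1$.*

*Let $F=3m$, $K=6mR$, and $n\ge(L+9)mR$. Then some corpus of $n$ memories has $L^{mh}$ queries with distinct outputs. Their runs are $(mRL^h)^{-C}$-stable, where $C$ depends only on $\alpha$.*

Reading a digit requires subtracting those before it. Without momentum, the earlier digits must be held in the last retrieved set, which can encode only $O(d)$ digits when $L=n^{\Theta(1)}$. About $d/h$ coordinates can therefore be read to depth $h$ at a time, and reading all of them takes about $h^2$ rounds. With momentum, the query itself accumulates the digits already read.

Say that a corpus *realizes all $k$-subsets* of a set $\mathcal D$ of its memories if every $k$-subset $S\subseteq\mathcal D$ equals $\mathcal R_{\rm R}(q)\cap\mathcal D$ for some query $q$.

**Theorem 3 (Dimension needed for all $k$-subsets).** *Let $|\mathcal D|=L\ge2$ and $1\le k\le L$.*

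*i) For $0<\alpha<1$, some corpus realizes all $k$-subsets with $d=9$, $R=4k+1$, $K=24k+6$, and $n=O(kL)$.*

*ii) For $\alpha=0$, some corpus does so with $d=8\lceil\sqrt k\rceil+5$, $R=O(k)$, $K=O(k^{3/2})$, and $n=O(k^{3/2}L)$.*

*iii) For $\alpha=0$, $k\le\sqrt L$, and $n\le L^a$, every such corpus has $d=\Omega(\sqrt{k/a})$, whatever the admissible values of $F,R,K$.*

## 7 Threshold Routing on a Fixed Corpus

RF-Mem routes using the mean $M$ of the initial Top-$K$ scores and the entropy $H$ of their softmax weights, at a fixed inverse temperature $\lambda>0$. As in Anonymous (2026), missing the relevant memory costs one, and choosing Recollection costs an additional $\Delta_c\in(0,1)$. Regret is measured against the better action for each query. Put $g_c=\frac12\min\{\Delta_c,1-\Delta_c\}$.

The gate lower bounds of that work keep the two mean thresholds fixed. The next result allows all thresholds to be tuned, with losses generated by the retrieval mechanism itself.

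**Corollary 1 (Exponentially many thresholds).** *Let $0<\alpha<1$, $h\ge1$, and $R=4h+1$. In dimension $9$ there are a corpus of $11R$ memories, one relevant memory, and $2^h$ equally likely queries with the following properties. The mean $M$ determines the optimal action. However, every gate that is a Boolean function of $s$ threshold comparisons on $M$ or $H$ has expected regret at least*

$$
g_c\,(1-s\,2^{1-h}).
$$

*The best constant action has regret $g_c$.*

## 8 Discussion

Iterating centroid feedback changes the relation between dimension and retrieval capacity. Any positive momentum lets the exponent grow linearly with the number of rounds. Without momentum it grows as a square root and saturates at order $d^2$. Corollary 1 shows that a simple routing frontier cannot be derived from low dimension and a small corpus alone.

The gain has a price in precision, which Theorem 1 quantifies. The constructions do not suggest that trained encoders produce such corpora or queries. They also use RF-Mem's growing widths, and their outputs contain auxiliary memories. We have not determined the capacity for competing beams, for constant-width feedback, or for margins above $n^{-C}$.

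## A Lemmas

The first lemma is a standard form of the arrangement count.

**Lemma 1 (Pieces of a convex cell).** *Let $C$ be a nonempty, relatively open, convex subset of an affine flat $E$, and let $\mathcal H$ be a finite set of hyperplanes of $E$. Call $A\subseteq\mathcal H$ independent if $E_A=E\cap\bigcap A$ is nonempty and has dimension $\dim E-|A|$. The number of pieces into which $\mathcal H$ cuts $C$ is at most the number of independent sets $A$, including the empty set, for which $E_A$ meets $C$.*

*Proof.* Induct on $|\mathcal H|$; the empty case is immediate. Remove a hyperplane $G$. Reinserting it adds one piece for each old piece it meets. Those old pieces correspond to the pieces of $C\cap G$ cut out by the distinct nonempty intersections $G\cap G'$, where $G'\ne G$.

By induction, the old pieces are bounded by the independent sets omitting $G$. The added pieces are bounded by the independent sets of the arrangement in $G$. Choosing one $G'$ for each distinct intersection maps the latter injectively to independent subsets of $\mathcal H$ containing $G$, with the same flat. □

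We will use the following device for ties. Given finitely many inputs and tests $\psi\ge0$, add a sufficiently small positive constant to every $\psi$. All outcomes on those inputs are preserved, and no test vanishes on them. In particular, Lemma 1 shows that $P$ tests on $\mathbb R^d$ have at most

$$
\sum_{j\le d}\binom Pj\le(P+1)^d \tag{3}
$$

outcome vectors.

The next lemma lets us prescribe which part of the corpus is searched at each round. A *scheduled search* has an integer $m\ge1$, finitely many inputs $u\in\mathbb R^{d_0}$, and at most $R-1$ *layers*, numbered from $1$. Each layer is a list of at least $m$ vectors in $\mathbb R^{d_0}$, called *entries*. Round $r=1,\dots,R-1$ is assigned a layer $\ell(r)$, with repetitions allowed. Put $F=3m$, $\beta=\alpha/2$, and $\kappa_r=(1-\alpha)/(2N_r)$. On input $u$, let $J_r$ consist of the $m$ entries of layer $\ell(r)$ nearest to $y_r$, where

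$$
y_1=(\beta+\tfrac12)u,\qquad y_{r+1}=\beta y_r+\tfrac12u+\kappa_r\sum_{v\in J_r}v. \tag{4}
$$

The search is *$Q$-regular* if $Q\ge6mR$, all inputs and entries have norm at most $Q$, and every selection has a gap of at least $1/Q$ in squared distance within its layer.

**Lemma 2 (Realizing a scheduled search).** *Consider a $Q$-regular scheduled search with $n_0$ entries, and let $n\ge n_0+9mR$. There are a corpus of $n$ memories in dimension $d_0+3$, including one for each entry, and queries $q(u)$ such that, for $F=3m$ and $K=6mR$:*

*i) the output on $q(u)$ is $J_1\cup\dots\cup J_{R-1}$ together with a fixed set of helper memories;*

*ii) the run is $Q^{-C}$-stable, where $C$ depends only on $\alpha$;*

*iii) $\mathrm{Top}_K(q(u))$ contains no entry.*

*Proof.* We first treat a Euclidean version of (1). It starts at $\bar x_0=\bar q$, lets $I_r$ be the $N_r$ points nearest to $\bar x_r$, and sets

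$$
\bar x_{r+1}=\tfrac12\big(\alpha\bar x_r+(1-\alpha)\operatorname{mean}(I_r)+\bar q\big). \tag{5}
$$

For a small $\delta>0$ and any $v_0$ of norm at most $Q$, use the following points of $\mathbb R\times\mathbb R\times\mathbb R^{d_0}$.

| Point | Coordinates |
|---|---|
| Query $\bar q$ | $(1,\ 0,\ \delta u)$ |
| Entry $v$ of layer $\ell$ | $(0,\ 3Q\ell\delta,\ \delta v)$ |
| Helper in batch $r=0,\dots,R-1$ | $(c_r,\ \delta t_r,\ 0)$ |
| Padding | $(0,\ 0,\ \delta v_0)$ |

Batch $1$ has $2m$ helpers and every other batch has $3m$. The remaining points are padding, and there are at least $K$ of them. We intend $I_0$ to be batch $0$, and $I_r$ to be batches $0,\dots,r$ together with $J_r$ for $r\ge1$. These sets have the required sizes. Under them, the last block of (5) is $\delta y_r$, and the first two coordinates do not depend on $u$. We choose $c_r,t_r$ for this intended run and then verify it.

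*The first coordinate admits one batch per round.* Let $\rho_r$ and $\mu_r$ be the first coordinates of $\bar x_r$ and $\operatorname{mean}(I_r)$. Define

$$
c_0=1,\qquad c_1=7/4,\qquad c_r=\rho_{r-1}+\rho_r\quad(r\ge2).
$$

Then $\rho_0=\rho_1=\mu_0=1$ and $\mu_1=13/12$. Put $\xi=(1-\alpha)/(24R^2)$. We claim that, for $r\ge1$,

$$
\mu_r-\mu_{r-1}\ge\frac1{12R^2},\qquad \rho_{r+1}-\rho_r\ge\xi. \tag{6}
$$

The second inequality follows inductively from the first, because

$$
2(\rho_{r+1}-\rho_r)=\alpha(\rho_r-\rho_{r-1})+(1-\alpha)(\mu_r-\mu_{r-1}).
$$

The first holds at $r=1$. For $r\ge2$, the earlier cases give $c_r>2\rho_{r-1}>c_{r-1}>\dots>c_0$. A fraction $1/(3r)$ of $I_{r-1}$ has first coordinate zero, so $\mu_{r-1}\le c_r(1-1/(3r))$. Hence

$$
\mu_r-\mu_{r-1}=\frac{c_r-\mu_{r-1}}{r+1}\ge\frac1{3R^2},
$$

which proves (6). Induction in (5) also gives $\rho_r\le\mu_r\le c_r$. Thus $c_{r+1}\le2\rho_{r+1}\le c_r+1$, and all first coordinates lie in $[0,R]$.

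At round $r\ge1$, batches $s\le r$ have $1\le c_s\le2\rho_r-\xi$, and batches $s>r$ have $c_s\ge2\rho_r+\xi$. Now

$$
(c_s-\rho_r)^2-\rho_r^2=c_s(c_s-2\rho_r).
$$

In the first coordinate, the former batches are therefore closer than all entries and padding, and the latter are farther, with squared-distance gap at least $\xi$. At round $0$, batch $0$ is closest with gap at least $9/16$.

*The second coordinate selects the layer.* For $r\le R-2$, choose $t_r$ so that the second coordinate of $\bar x_{r+1}$ is $3Q\ell(r+1)\delta$. With $\ell(0)=0$, this asks that the $t$-values of all helpers in batches $0,\dots,r$ sum to

$$
3Q\left[N_r\,\frac{2\ell(r+1)-\alpha\ell(r)}{1-\alpha}-m\ell(r)\right].
$$

These equations determine the $t_r$ successively, with $|t_r|\le Q^{O(1)}$. Here and below, such exponents may depend on $\alpha$. Set $t_{R-1}=0$.

The coefficients in (4) sum to at most one, so $\|y_r\|\le Q$. Outside the first coordinate, entries of layer $\ell(r)$ have squared distance at most $4Q^2\delta^2$ from $\bar x_r$. All other entries and the padding have squared distance at least $9Q^2\delta^2$.

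Choose $\delta=Q^{-O(1)}$ so that the coordinates after the first contribute at most $\xi/2$ to every squared distance. By induction, (5) retrieves exactly the intended sets, with gap at least $\gamma_0=\min\{\xi/2,\delta^2/Q\}$. The same comparison shows that the padding is closer to $\bar q$ than every entry, with gap at least $\gamma_0$.

*Lifting to the sphere.* Let $Z=Q^{O(1)}$ bound the norms of all the points. For $\eta>0$ with $\eta Z$ small, put $\iota(p)=\operatorname{norm}(1,\eta p)$. On the ball of radius $Z$,

$$
\langle\iota(p),\iota(p')\rangle=1-\tfrac12\eta^2\|p-p'\|^2+O(\eta^4Z^4). \tag{7}
$$

For convex weights $w_i$, we have $\operatorname{norm}(\sum_iw_i\iota(p_i))=\iota(\sum_iw_i'p_i)$, where the convex weights $w_i'$ are proportional to $w_i/\|(1,\eta p_i)\|$. In particular, $w_i'=w_i(1+O(\eta^2Z^2))$.

Run (1) on the lifted corpus and query. Apply the last identity first to the centroid and then to the update. As long as the retrieved sets agree with those of (5), we get $x_r=\iota(p_r)$, where $\|p_r\|\le Z$ and

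$$
\|p_{r+1}-\bar x_{r+1}\|\le\beta\|p_r-\bar x_r\|+O(\eta^2Z^3).
$$

Since $\beta<1/2$, the error stays $O(\eta^2Z^3)$. By (7), the score of $\iota(p)$ at round $r$ is

$$
1-\tfrac12\eta^2\|\bar x_r-p\|^2+O(\eta^4Z^4).
$$

If $\eta^2$ is at most a small constant times $\gamma_0/Z^4$, the retrieved sets agree at every round, with score gap at least $\eta^2\gamma_0/4$. All vectors lie within $O(\eta Z)$ of $(1,0)$, so update numerators have norm at least one. Taking $\eta^2$ of this order makes the gap $Q^{-O(1)}$.

Bag never exceeds $3mR-m+(R-1)m<K$ indices, so there is no early stop or truncation. This proves i) and ii). The $K$ or more padding memories give iii). Claims i) and iii) also hold for all smaller $\eta$. □

Digits will be roots of unity. Let $\Omega$ be the set of $L$-th roots of unity, and put $\varepsilon=1/(4L^2)$. Identify $\mathbb C^p$ with $\mathbb R^{2p}$. For $a\in\mathbb R^p$ and $y\in\mathbb C^p$, write $a\cdot y=\sum_ia_iy_i$. The layer *generated by* real vectors $a_1,\dots,a_m$ has the $Lm$ entries $\omega a_j$, with $\omega\in\Omega$. We call $j$ a *slot*.

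**Lemma 3 (Selecting one digit per slot).** *Suppose $a_1,\dots,a_m$ have equal norms. Let $c>0$ and $\sigma_1,\dots,\sigma_m\in\Omega$ satisfy $|a_j\cdot y-c\sigma_j|\le8\varepsilon c$ for every $j$. Then the $m$ entries nearest to $y$ are the $\sigma_ja_j$, with squared-distance gap at least $32\varepsilon c$.*

*Proof.* The real inner product of $\omega a_j$ with $y$ is $\operatorname{Re}(\bar\omega\,a_j\cdot y)$. For $\omega=\sigma_j$ it is at least $c(1-8\varepsilon)$. Since $1-\cos(2\pi/L)\ge8/L^2=32\varepsilon$, for every other $\omega$ it is at most $c(1-24\varepsilon)$. The entries have equal norms, so the squared-distance gap is twice the inner-product gap. □

## B Proofs

### B.1 Proof for Theorem 2

*Proof.* Choose one input for each path, and shift the tests as described after Lemma 1. A *depth-$r$ cell* is a nonempty set of all inputs producing a specified sequence of strict signs at the first $r$ nodes visited. These cells are open, convex, and disjoint, and each determines a node of level $r$. The chosen inputs lie in distinct depth-$R$ cells.

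Let $f(r,k)$ be the largest number of depth-$r$ cells that meet a $k$-dimensional flat. Then $f(0,k)=1$, and it suffices to bound $f(R,d)$.

Fix a $k$-dimensional flat $E$. For a node $v$ of level $r$, let $\mathcal H_v$ consist of the zero sets in $E$ of those tests at $v$ that are nonconstant on $E$. Apply Lemma 1 to $C\cap E$ for each depth-$r$ cell $C$ meeting $E$. The number of depth-$(r+1)$ cells meeting $E$ is at most the number of pairs $(C,A)$ such that $A\subseteq\mathcal H_{v(C)}$ is independent and $E_A$ meets $C$.

For pairs with $|A|\le\tau$, choose $C$ first and then $A$. There are at most $(P+1)^\tau f(r,k)$ such pairs.

For pairs with $|A|=j>\tau$, choose the node first, then $A$, and then $C$. The first two choices can be made in at most $WP^j$ ways. They fix the flat $E_A$, which has dimension $k-j$, so at most $f(r,k-j)$ cells remain. Therefore

$$
f(r+1,k)\le(P+1)^\tau f(r,k)+\sum_{j=\tau+1}^kWP^jf(r,k-j).
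$$

Put $X=2PW^{1/(\tau+1)}$. For $j\ge\tau+1$ we have $WP^jX^{-j}\le2^{-j}$, and these terms sum to at most one. Induction on $r$ gives

$$
f(r,k)\le\big((P+1)^\tau+1\big)^rX^k.
$$

Taking $r=R$ and $k=d$ proves (2). □

### B.2 Proof for Proposition 1

*Proof.* Put $P=\binom n2$, so that $P+1\le n^2/2$. The ranking induced by a vector $x$ is determined by the tests $\langle x,z_i-z_j\rangle\ge0$ for $i<j$. By (3), there are at most $n^{2d}$ rankings.

*Positive momentum.* The output is determined by the rankings under $x_0,\dots,x_R$ and the number of indices kept from each round's insertions. There are thus at most $n^{2d(R+1)}(n+1)^R=n^{O(dR)}$ outputs.

*Zero momentum.* Ignore early stopping, since the continued trace determines the stopped one. Form a program whose nodes at level $r+1$ are the sets $I=\mathrm{Top}_{N_r}(x)$ for $x\in\mathbb R^d$. Let $g(I)$ be the normalized centroid of $I$, or zero if it is undefined. Node $I$ tests

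$$
\langle q+g(I),z_i-z_j\rangle\ge0\qquad(i<j),
$$

and the start node uses $g=0$. The outcomes determine the next retrieved set; unrealizable outcome vectors are assigned arbitrary successors. The width is $W\le n^{2d}$.

If $R\le d^2$, take $\tau=\lfloor d/\sqrt R\rfloor\ge1$ in Theorem 2. The number of traces is at most

$$
n^{\,2\tau R+2d+2d^2/(\tau+1)}\le n^{6d\sqrt R}.
$$

If $R>d^2$, apply (3) to all tests of the program at once. Since $R<n$, this gives $(RWP+1)^d\le n^{(2d+3)d}\le n^{5d^2}$.

It remains to account for truncation. For a fixed trace, the stored scores have the form $a_i(q)/\sqrt{b_i(q)}$, with $a_i$ affine and $b_i$ quadratic. Their order is determined by the signs of the $a_i$ and of the $a_i^2b_j-a_j^2b_i$. Any $s$ real polynomials of degree at most four in $d$ variables have at most $(C_0s)^d$ sign vectors in $\{-,0,+\}^s$, for an absolute constant $C_0$ (Warren, 1968; Pollack & Roy, 1993). Here $s\le n^2$, so each trace gives $n^{O(d)}$ outputs. This proves i).

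*Stable runs.* We extend the packing argument of Weller et al. (2025). Consider two $\gamma$-stable runs from $q$ and $q'$. Normalization is $1$-Lipschitz outside the open unit ball. While the retrieved sets agree,

$$
\|x_{r+1}-x'_{r+1}\|\le\alpha\|x_r-x'_r\|+\|q-q'\|,
$$

so the iterates stay within $\|q-q'\|/(1-\alpha)$ of each other.

If the outputs differ, consider the first search or truncation at which the runs differ. Some index $i$ is kept only by the first run, and some $j$ only by the second. The difference between their scores changes by at least $2\gamma$, while each score changes by at most $\|q-q'\|/(1-\alpha)$. Hence $\|q-q'\|\ge(1-\alpha)\gamma$. Comparing the volumes of disjoint balls around one query per output proves ii). □

### B.3 Proof for Proposition 2

*Proof.* We construct scheduled searches and apply Lemma 2. Any rounds left at the end use a layer of exactly $m$ zero vectors. Sans-serif letters denote distinct standard basis vectors of a complex coordinate space.

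*Zero momentum.* Write $m=bh$, and index the slots by $(j,t)\in[b]\times[h]$. Use input coordinates $\mathsf A_{i,j}$ for $(i,j)\in[h]\times[b]$, three coordinates $\mathsf B_{j,t},\mathsf C_{j,t},\mathsf D_{j,t}$ per slot, and one spare coordinate $\mathsf S$. The real dimension is $d_0=8m+2$. For $mh$ digits $\sigma_{i,j,t}\in\Omega$, the input is

$$
u=\sum_{i,j}\Big(\sum_{t=1}^h\varepsilon^t\sigma_{i,j,t}\Big)\mathsf A_{i,j}.
$$

There are $h^2$ steps $(i,s)\in[h]^2$, taken in lexicographic order, and each uses three rounds. If step $(i,s)$ begins at round $r$, its first layer is new and is generated by

$$
a_{j,t}=\mathsf B_{j,t}+\zeta_{j,t}\mathsf S+
\begin{cases}
\kappa_{r-1}^{-1}\mathsf D_{j,t},&t<s,\\[2pt]
\varepsilon^{-s}\Big(2\mathsf A_{i,j}-\kappa_{r-1}^{-1}\displaystyle\sum_{t'<s}\varepsilon^{t'}\mathsf D_{j,t'}\Big),&t\ge s.
\end{cases}
$$

Here the $\zeta_{j,t}\ge0$ are the smallest values that make the norms equal. The second round uses the layer generated by the $\mathsf B_{j,t}+\mathsf C_{j,t}$, and the third uses the layer generated by the $\mathsf C_{j,t}+\mathsf D_{j,t}$. These two layers are shared by all steps.

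We claim that, throughout step $(i,s)$, slot $(j,t)$ selects the digit $\omega_{j,t}=\sigma_{i,j,\min\{t,s\}}$. At the start of the step, (4) gives

$$
y_r=\tfrac12u+\kappa_{r-1}\sum_{j,t}\omega'_{j,t}(\mathsf C_{j,t}+\mathsf D_{j,t}),
$$

where the $\omega'_{j,t}$ are the digits of the preceding step. The sum is absent in the first step. For $t<s$, induction gives $\omega'_{j,t}=\sigma_{i,j,t}$, and hence $a_{j,t}\cdot y_r=\sigma_{i,j,t}$. For $t\ge s$, the leading digits cancel:

$$
a_{j,t}\cdot y_r=\sum_{t'\ge s}\varepsilon^{t'-s}\sigma_{i,j,t'}.
$$

This is within $2\varepsilon$ of $\sigma_{i,j,s}$, so Lemma 3 applies with $c=1$. In the next two rounds,

$$
(\mathsf B_{j,t}+\mathsf C_{j,t})\cdot y_{r+1}=\kappa_r\omega_{j,t},\qquad
(\mathsf C_{j,t}+\mathsf D_{j,t})\cdot y_{r+2}=\kappa_{r+1}\omega_{j,t}.
$$

Lemma 3 applies again, which proves the claim. All norms and reciprocal gaps are $(mRL^h)^{O(1)}$.

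*Positive momentum.* Give each slot its own three coordinates $\mathsf A,\mathsf B,\mathsf S$, so $d_0=6m$. Each layer is generated by the same real vector placed in each of the $m$ blocks. The blocks then evolve separately, and the constant $c$ in Lemma 3 is common to all slots. We describe one block, whose input is $u=(\sum_{t=1}^h\varepsilon^t\sigma_t)\mathsf A$.

Put $Y_r=\beta^{-r}y_r$ and $\nu_r=\kappa_r\beta^{-r-1}$. If $v_s$ is the entry selected in this block at round $s$, then (4) gives

$$
Y_r=\theta_ru+\sum_{s=1}^{r-1}\nu_sv_s,\qquad \theta_r=1+\tfrac12\sum_{s=1}^r\beta^{-s}\in[1,\beta^{-r}].
$$

Digit $t$ uses rounds $4t-3,\dots,4t$. Let $T=T_t=(20/(\varepsilon\beta^5))^t$ and $\theta=\theta_{4t-3}$, and define

$$
\begin{aligned}
w_1&=T(\mathsf A/\theta-\mathsf B),\\
w_2&=T(\mathsf S-\mathsf B),\\
w_3&=T(-\mathsf A/\theta+2\mathsf B+7\mathsf S)+\varepsilon^t\mathsf B.
\end{aligned}
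$$

For $i=1,2,3$, round $r=4t-4+i$ uses a new layer generated by $w_i/\nu_r$. Selecting digit $\sigma$ there adds $\sigma w_i$ to $Y$. Round $4t$ uses the layer generated by $\mathsf S$, which is shared by all digits. The first round reads the digit, the second copies it into $\mathsf S$, and the third uses that copy to repair $\mathsf A$ and $\mathsf B$.

We show by induction on $t$ that all four rounds select $\sigma_t$. If they do, their total contribution is

$$
\sigma_t\big(\varepsilon^t\mathsf B+(8T_t+\nu_{4t})\mathsf S\big).
$$

During the rounds for digit $t$, the input and the earlier digits therefore contribute

$$
E_r=\theta_ru+\sum_{t'<t}\sigma_{t'}\big(\varepsilon^{t'}\mathsf B+(8T_{t'}+\nu_{4t'})\mathsf S\big).
$$

Since $\nu_{4t'}\le\beta^{-5t'}\le T_{t'}$,

$$
\|E_r\|\le\beta^{-4t}+1+9\sum_{t'<t}T_{t'}\le\frac{1+1+10}{20}\,\varepsilon T\le\varepsilon T.
$$

We now check Lemma 3 in each round. Positive rescaling of the generator or the state does not affect its hypothesis.

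1. Here $Y_r=E_r$ and $w_1\cdot Y_r=T\sum_{t'\ge t}\varepsilon^{t'}\sigma_{t'}$. Take $c=T\varepsilon^t$. The error is at most $2\varepsilon c$.
2. Here $Y_r=E_r+\sigma_tw_1$. Take $c=w_2\cdot w_1=T^2$. The error is at most $\sqrt2\,\varepsilon T^2$.
3. Here $Y_r=E_r+\sigma_t(w_1+w_2)$. Take $c=w_3\cdot(w_1+w_2)=T^2(3-\theta^{-2})-2T\varepsilon^t\ge T^2$. Since $\|w_3\|\le8T$, the error is at most $8\varepsilon T^2$.
4. Here $Y_r=E_r+\sigma_t(\varepsilon^t\mathsf B+8T\mathsf S)$ and the generator is $\mathsf S$. Take $c=8T$. The error is at most $\varepsilon T$.

This completes the induction. After undoing the rescalings, each constant $c$ is at least $\beta^{8h+1}$, and each entry has norm at most $48mRT_h/(1-\alpha)$. All norms and reciprocal gaps are thus $(mRL^h)^{O(1)}$, with an exponent depending only on $\alpha$.

*Conclusion.* Both searches have at most $LmR$ entries and are $(mRL^h)^{O(1)}$-regular. Every input digit is selected in a known slot of a layer scheduled only once. The union of the $J_r$ therefore determines all $mh$ digits. Lemma 2 gives $L^{mh}$ distinct outputs with the stated stability. Additional dimensions are filled with zeros. □

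### B.4 Proof for Theorem 1

*Proof.* The upper bounds follow from Proposition 1. For the lower bounds, put $L=\lfloor n/(dR)\rfloor\ge\lfloor\sqrt n\rfloor$.

If $\alpha=0$, let $d'=\lfloor(d-5)/8\rfloor$ and $h_*=\min\{\lfloor\sqrt{(R-1)/3}\rfloor,d'\}$. For $1\le h\le h_*$, take $m=h\lfloor d'/h\rfloor\ge d'/2$. If $\alpha>0$, take $m=\lfloor(d-3)/6\rfloor$ and $h_*=\lfloor(R-1)/4\rfloor$.

In both cases $h_*\ge1$, $h_*=\Theta(\varphi)$, and $m=\Theta(d)$. Also $(L+9)mR\le n/6+3dR/2\le n$. For each integer $1\le h\le h_*$, Proposition 2 gives $L^{mh}=n^{\Omega(dh)}$ outputs from $n^{-Ch}$-stable runs, where $C=C(\alpha)$.

Taking $h=h_*$ proves the first assertion. For the second, take

$$
h=\min\left\{h_*,\ \left\lfloor\frac{\log(1/\gamma)}{C\log n}\right\rfloor\right\}\ge1.\qquad\square
$$

### B.5 Proof for Theorem 3

*Proof.* For i), use the positive-momentum construction with $m=1$, $h=k$, and $R=4k+1$. Let $\mathcal D$ be the shared layer $\{\omega\mathsf S:\omega\in\Omega\}$. The returned members of $\mathcal D$ are exactly those indexed by the $k$ input digits, which are arbitrary.

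For ii), use the zero-momentum construction with $m=h=\lceil\sqrt k\rceil$ and $R=3h^2+1$. Let $\mathcal D=\{\omega(\mathsf B_{1,h}+\mathsf C_{1,h}):\omega\in\Omega\}$. Step $(i,s)$ returns the member indexed by $\sigma_{i,1,s}$. List the desired subset among these $h^2\ge k$ digits, repeating elements as needed. In both constructions, $K=6mR$ and $n=(L+9)mR$ have the stated sizes.

For iii), Proposition 1 gives $L^{k/2}\le\binom Lk\le n^{O(d^2)}\le L^{O(ad^2)}$. □

### B.6 Proof for Corollary 1

*Proof.* Use the positive-momentum construction with $m=1$ and $L=2$, so $n=11R$ and $K=6R\ge30$. The inputs are $u=\upsilon\mathsf A$, where $\upsilon=\sum_t16^{-t}\sigma_t\in(-1,1)$ and $\sigma_t=\pm1$. In Lemma 2, take the padding vector $v_0=2\mathsf A$.

Let the relevant memory be the entry with digit $+1$ in the first layer used for digit $h$. Familiarity always misses it, and Recollection returns it exactly when $\sigma_h=+1$. Ordered by $\upsilon$, the queries form $2^{h-1}$ consecutive pairs, each with opposite optimal actions.

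We next show that $M$ and $H$ both increase strictly along this order. The gaps in Lemma 2 show that the initial Top-$K$ set consists of the five helpers in batches $0$ and $1$, followed by $K-5$ padding memories. Let $D_1,\dots,D_K$ be their squared Euclidean distances from $\bar q$. After subtracting the common term $\delta^2\upsilon^2$, the helper values are constant. The padding values equal $1+4\delta^2(1-\upsilon)$, which exceeds every helper value and decreases in $\upsilon$. Hence the variance of the $D_i$ strictly decreases. Their mean has derivative

$$
\delta^2\Big(2\upsilon-\frac{4(K-5)}K\Big)<0.
$$

By (7) and the Taylor expansion of entropy at the uniform distribution,

$$
M=1-\tfrac12\eta^2\operatorname{mean}(D)+O(\eta^4),\qquad
H=\log K-\tfrac18\lambda^2\eta^4\operatorname{Var}(D)+O(\eta^6)
$$

as $\eta\to0$ with the Euclidean configuration fixed. There are finitely many queries, so both quantities increase strictly for small $\eta$. In particular, $M$ identifies the query and its optimal action.

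Each threshold comparison separates at most one of the consecutive pairs. On every other pair the gate takes a common action, which contributes at least $2^{-h}\min\{\Delta_c,1-\Delta_c\}$ to the expected regret. Summing over at least $2^{h-1}-s$ pairs gives $g_c(1-s2^{1-h})$. The two constant actions have regrets $\Delta_c/2$ and $(1-\Delta_c)/2$, whose minimum is $g_c$. □
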